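# OPTIMAL SHAPE AND NON-HOMOGENEITY OF A HEAVY COLUMN: EXISTENCE, UNIQUENESS AND STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**—The buckling load of an elastically clamped column is maximized over its cross-sectional area, or over its area and Young's modulus together. The column carries an end load, a distributed load and its own weight. The moment of inertia is proportional to the $n$th power of the area. Bounds on the design variables are allowed but not required; if the area has no upper bound, the volume is limited from above instead of being fixed. Under a non-degeneracy condition on the load, automatic for a heavy column with $n>1$, we prove that there is exactly one optimal design and that a pointwise condition is necessary and sufficient for optimality. Except in one case, which requires self-weight, a flexible support and no upper bound on the area, the loss of strength of any other design is bounded below by its relative entropy from the optimum. For the classical tallest column the constant in this bound is explicit and best possible.

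## 1. INTRODUCTION

We study the strongest column of given length and volume when part of the axial load is the weight of the column itself. Two problems are treated. In the first, Young's modulus is prescribed and the shape is sought. In the second, both are sought.

Adali [1] posed these problems for an elastically clamped column whose load does not depend on the design. Following Barnes [2], he showed that a pointwise condition is sufficient for optimality. His proof compares Rayleigh quotients at a fixed bending moment, and it does not apply when a change of shape also changes the load. Existence and uniqueness are not proved in [1]. For weightless columns under an end load, see also [3].

Design under self-weight goes back to Keller and Niordson [4] and, for thin-walled sections, to Huang and Sheu [5]. Cox and McCarthy [6] showed that the column proposed in [4] does not have a discrete spectrum, which put its derivation in doubt, and they proved existence in a restricted class. Further analysis and computations are in [7, 8]. The closest result to ours is that of Egorov [9, 10], who proved existence and uniqueness for the classical tallest column by studying critical points of a nonlinear functional. We claim no novelty for those two statements in that case. For self-weight combined with other loads, the works known to us derive necessary conditions and solve them numerically [11–13].

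The main result of this paper, Theorem 3.6, solves both problems of [1] with the weight included, under condition (H) of Section 2. It gives existence, uniqueness, and a condition that is necessary and sufficient. It covers combined loads, elastic clamping, a variable modulus, and bounds that may be zero or infinite. It also gives a global stability estimate, whose one exceptional case is identified. To our knowledge this estimate is new even for the tallest column. For that column it reads

$$\lambda(a)\le\lambda(a_0)\exp\Big(-\int_0^1a_0\log\frac{a_0}{a}\,dx\Big),$$

where $a_0$ is the optimal shape and $a$ is any competitor. The coefficient of the integral cannot be increased.

Sufficiency is proved by Jensen's inequality in the logarithms of the design variables. For positive matrices this idea underlies the convexity theorem of Kingman [14] and the inequality of Friedland and Karlin [15]. Two further steps are needed here. The volume multiplier can be negative, and logarithmic convexity alone is then not enough. The tip can be singular, and we control it by a differential inequality for the Hamiltonian, without assuming a discrete spectrum. First integrals of this kind are familiar in column design [12].

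Section 2 formulates the problems, and Section 3 solves them. Section 4 gives the sharp isoperimetric inequalities and shows that the exceptional case does occur.

## 2. FORMULATION OF THE PROBLEM

We use the dimensionless variables of [1]. The column occupies $0\le x\le1$, with the support at $x=0$. Its area is $a(x)$, its modulus is $e(x)$, and its bending stiffness is $ea^n$ with $n>0$. The flexibility of the support is $\beta\in[0,\infty)$. Per unit load factor, the axial force is

$$N(x)=p+q(x)+\gamma W(x),\qquad q(x)=\int_x^1q_0\,dt,\qquad W(x)=\int_x^1a\,dt .$$

Here $p\ge0$ is the end load, $q_0\ge0$ is an integrable distributed load, and $\gamma\ge0$ is the specific weight. The setting of [1] is $\gamma=0$.

Write $c=1/(ea^n)$. The critical load factor is

$$\lambda(a,e)=\inf_\psi\frac{U_{a,e}(\psi)}{\int_0^1N\psi^2dx},\qquad U_{a,e}(\psi)=\frac{\psi(0)^2}{\beta}+\int_0^1\frac{\psi'^2}{c}\,dx. \tag{2.1}$$

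The slope $\psi\not\equiv0$ is locally absolutely continuous on $[0,1)$ and has $U_{a,e}(\psi)<\infty$. If $\beta=0$, we require $\psi(0)=0$ and omit the first term. By the Cauchy–Schwarz inequality,

$$\psi(x)^2\le\Big(\beta+\int_0^xc\,dt\Big)U_{a,e}(\psi). \tag{2.2}$$

Fix bounds $0\le a_{\min}<1<a_{\max}\le\infty$ and $0\le e_{\min}<1<e_{\max}\le\infty$. Functions that agree almost everywhere are identified.

**Definition.** An *admissible shape* is a measurable $a>0$ with $a_{\min}\le a\le a_{\max}$ and

$$\int_0^1a\,dx=1\ \text{ if }a_{\max}<\infty,\qquad\int_0^1a\,dx\le1\ \text{ if }a_{\max}=\infty.$$

An *admissible modulus* is a measurable $e>0$ with $e_{\min}\le e\le e_{\max}$ and $\int_0^1e\,dx=1$.

We shall see that, when $a_{\max}=\infty$, the optimum uses all the volume if $\beta\gamma=0$. Theorem 4.2 explains why equality cannot always be imposed.

**Problem I.** Maximize $\lambda(a,e)$ over admissible shapes. The modulus $e$ is given. It has integral one, lies between two positive constants, and is Lipschitz near $x=1$.

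**Problem II.** Maximize $\lambda(a,e)$ over admissible shapes and admissible moduli.

A competing pair $(a,e)$ is called a *design*, and $\Lambda$ denotes the supremum of $\lambda(a,e)$. By (2.2), the design with $a\equiv1$ (and $e\equiv1$ in Problem II) has a positive critical load, so $\Lambda>0$. We assume throughout:

**(H)** Either $\gamma=0$ and $p+q>0$ on $[0,1)$, or $\gamma>0$ and at least one of the following holds: $n>1$; $a_{\min}>0$; $p+q(x)$ is bounded below by a positive multiple of a power of $1-x$.

The first alternative is implicit in [1], where the governing equation is divided by $p+q$.

Some such condition is needed. Take $n=1$, $e\equiv1$, $\beta=0$, $p+q\equiv0$, and $a$ proportional to $\exp(-kx)$. Then $N\le\gamma a/k$. Integration by parts gives $\int a\psi'^2\ge\frac{k^2}{4}\int a\psi^2$, so $\lambda\ge k^3/4\gamma$, which is unbounded in $k$.

**Definition.** A *mode* of a design consists of a number $\lambda>0$ and continuous functions $\theta,M$ on $[0,1)$, positive on $(0,1)$, such that

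$$\theta(x)=\beta+\int_0^xcM\,dt,\qquad M(x)=\lambda\int_x^1N\theta\,dt,\qquad M(0)=1. \tag{2.3}$$

Thus $\theta$ is the slope and $M$ is the bending moment. We put

$$m=cM^2=M\theta',\qquad\mathcal E=\beta+\int_0^1m\,dx,\qquad\Theta(x)=\int_0^x\theta^2dt.$$

The energy $\mathcal E$ is not assumed to be finite.

## 3. OPTIMALITY CONDITIONS

**Definition.** A design is *stationary* if it has a mode, and there are constants $\eta_1\in\mathbb R$ and $\eta_2$, with the following properties.

1. With $h=\eta_1+\lambda\gamma\Theta$, for almost every $x$ the pair $(a(x),e(x))$ minimizes
$$F_x(\alpha,\varepsilon)=\frac{M(x)^2}{\varepsilon\alpha^n}+h(x)\alpha+\eta_2\varepsilon$$
over the finite positive $\alpha,\varepsilon$ that obey the bounds. In Problem I, $\varepsilon=e(x)$ is fixed and $\eta_2=0$. In Problem II, $\eta_2>0$.
2. If $a_{\max}=\infty$, then $\eta_1\ge0$ and $\eta_1(1-\int_0^1a\,dx)=0$.

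The function $F_x$ is strictly convex. Hence property 1 is equivalent to

$$nm\ge ha\ \text{ where }a>a_{\min},\qquad nm\le ha\ \text{ where }a<a_{\max}, \tag{3.1}$$

together with, in Problem II,

$$m\ge\eta_2e\ \text{ where }e>e_{\min},\qquad m\le\eta_2e\ \text{ where }e<e_{\max}. \tag{3.2}$$

In other words, $a$ is $(nM^2/eh)^{1/(n+1)}$ truncated at its bounds, with $a=a_{\max}$ where $h\le0$. In Problem II, $e$ is $M(\eta_2a^n)^{-1/2}$ truncated at its bounds.

For $\gamma=0$ the first formula is (3.9) of [1]. The two formulae together give (3.19) of [1] where no bound is active. Where exactly one bound is active they remain coupled, and the separate truncations in that equation must be replaced by (3.1), (3.2).

We need three lemmas. The first shows that a strong column cannot degenerate below its tip.

**Lemma 3.1.** We have $\Lambda<\infty$. For each $\ell>0$ there are a positive non-increasing function $\nu$ and a finite non-decreasing function $K$ on $[0,1)$ such that every design with $\lambda(a,e)\ge\ell$ satisfies

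$$N(x)\ge\nu(x),\qquad\beta+\int_0^xc\,dt\le K(x).$$

If $\gamma>0$, then $\log a$ and $\log e$ are integrable for every such design.

*Proof.* Insert $\psi(t)=\beta+\int_0^{\min(t,x)}\min(c,j)$ in (2.1) and let $j\to\infty$. This gives the bound of Muckenhoupt type [16]

$$\lambda(a,e)\Big(\beta+\int_0^xc\Big)\int_x^1N\le1. \tag{3.3}$$

Since $cea^n=1$ and $\int e=1$, Hölder's inequality gives, for every interval $J$,

$$|J|^{n+2}\le\Big(\int_Jc\Big)\Big(\int_Ja\Big)^n. \tag{3.4}$$

The existence of $\nu$ is immediate from (H), except in the case $\gamma>0$, $n>1$. In that case apply (3.3) at $x+\delta$ and (3.4) on $(x,x+\delta)$ to obtain

$$W(x+2\delta)\le\frac{W(x)^n}{\ell\gamma\,\delta^{n+3}}\qquad(x+2\delta<1).$$

We now use De Giorgi's iteration. Put $s=1-x$ and $W_j=W\big(x+\frac s2(1-2^{-j})\big)$. Then

$$W_{j+1}\le Ab^jW_j^n,\qquad b=2^{n+3},\qquad A=(8/s)^{n+3}/\ell\gamma .$$

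If $AW_0^{n-1}\le b^{-1/(n-1)}$, induction gives $W_j\le b^{-j/(n-1)}W_0$. Then $W(x+s/2)=0$, contrary to $a>0$. Hence $W(x)\ge\text{const}\cdot(1-x)^{(n+3)/(n-1)}$, which provides $\nu$.

By (3.3) we may take $K(x)=(\ell\int_x^1\nu)^{-1}$. Taking $x=\frac12$ and $J=(0,\frac12)$ in (3.3), (3.4) shows that $\Lambda<\infty$.

If $\gamma>0$, we may in every case take $\nu=\text{const}\cdot(1-x)^r$ with $r>0$. The bound by $K$ and Fubini's theorem then give $\int(1-x)^{r+2}c\,dx<\infty$. So $\log^+c$ is integrable. The same is true of $\log^+a$ and $\log^+e$. The identity $\log c+\log e+n\log a=0$ now controls the negative parts. ∎

**Lemma 3.2.** Every mode satisfies $\lambda\int N\theta^2dx=\mathcal E$ and $\lambda\le\lambda(a,e)$. If $\mathcal E<\infty$, then $\lambda=\lambda(a,e)$.

*Proof.* Let $d\theta$ be the measure on $[0,1)$ with density $\theta'$ and an atom of mass $\beta$ at $0$. For $f\ge0$, Tonelli's theorem and (2.3) give

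$$\lambda\int_0^1N\theta\Big(\int_{[0,x]}f\,d\theta\Big)dx=\int_{[0,1)}fM\,d\theta. \tag{3.5}$$

The choice $f=1$ proves the first assertion. Any trial function can be written as $\psi(x)=\int_{[0,x]}g\,d\theta$, and then $\psi^2\le\theta\int_{[0,x]}g^2d\theta$. By (3.5),

$$\lambda\int N\psi^2dx\le\int g^2M\,d\theta=U_{a,e}(\psi).$$

Finally $U_{a,e}(\theta)=\mathcal E$, so $\theta$ is a trial function when $\mathcal E<\infty$. ∎

Fix $\sigma\in(0,1)$ with $a_{\min},e_{\min}\le\sigma$ and $a_{\max},e_{\max}\ge1/\sigma$. We write $\eta_1^\pm$ for the positive and negative parts of $\eta_1$.

**Lemma 3.3.** For each $\ell>0$ there are constants $C$ and $d\in(0,1)$ such that every stationary design with $\lambda\ge\ell$ has the following properties.

(a) $M\le1$ and $\theta\le K$. On $(0,1)$, both $M$ and $\theta$ are bounded below by a fixed positive function.

(b) The quantities $m$, $N\theta^2$, $e$, $|h|a$, $|\eta_1|a$, $\gamma\Theta a$, $|\eta_1|$ and $\eta_2$ are at most $C$ almost everywhere. If $a_{\max}<\infty$, then $\eta_1^-a_{\max}\le C$.

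(c) $h(1-d)\ge1/C$. In Problem II, $\eta_2\ge1/C$.

The same estimates hold, with the same constants, if the bounds are replaced by tighter ones that satisfy the inequalities defining $\sigma$.

*Proof.* By Lemma 3.2, $\lambda\le\Lambda$ and Lemma 3.1 applies. Tightening the bounds only shrinks the class of designs, so $\Lambda$, $\nu$ and $K$ can be retained. Apart from this, the bounds enter the constants below only through $\sigma$.

*Step 1: the mode.* The function $M$ decreases from $1$. Hence $\theta\le K$ and $\int_0^xm\le K(x)$. Since $M'=-\lambda N\theta$ is uniformly bounded on $(0,\frac12)$, we have $M\ge\frac12$ on a fixed interval $(0,x_0)$. By (3.4), $\theta(x)\ge\frac12\min(x,x_0)^{n+2}$. Then $M(x)\ge\ell\,\theta(x)\int_x^1\nu$. This proves (a).

*Step 2: the sign of $h$.* The function $h$ is non-decreasing. By (3.1), $a=a_{\max}$ almost everywhere on $\{h\le0\}$. The volume constraint therefore gives $h>0$ on $(1/a_{\max},1)$. If $a_{\max}<\infty$, the inequality $h(1/a_{\max})\ge0$ gives $\eta_1^-a_{\max}\le\Lambda\gamma K(\sigma)^2$. In all cases,

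$$\eta_1^-a\le C. \tag{3.6}$$

Also, by (3.1) and (3.2),

$$\eta_1^+(a-a_{\min})\le nm,\qquad\eta_2(e-e_{\min})\le m. \tag{3.7}$$

*Step 3: the tip.* Fix $y\in(\sigma,1)$ such that, in Problem I, $e$ is Lipschitz on $[y,1]$. For $x\in(y,1)$ put $\Phi(x)=\min F_x$ and

$$H=\Phi+\lambda N\theta^2-\eta_1^+a_{\min}-\eta_2e_{\min}.$$

Almost everywhere,

$$H=m+(ha-\eta_1^+a_{\min})+\eta_2(e-e_{\min})+\lambda N\theta^2. \tag{3.8}$$

All four terms are non-negative, because $h\ge\eta_1^+$ on $(y,1)$. By (3.7),

$$H\le(n+2)m+\lambda\gamma\Theta a+\lambda N\theta^2.$$

With $y_1=(1+y)/2$, Step 1 therefore gives $\int_y^{y_1}H\le C$.

On a compact subinterval of $(y,1)$, the functions $M$ and $h$ are positive and Lipschitz. The minimizers of $F_x$ then stay in a compact subset of $(0,\infty)^2$, so $\Phi$ is locally Lipschitz. At almost every point, its derivative is the $x$-derivative of $F_x$ at the minimizer:

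$$\Phi'=-2\lambda N\theta\theta'+\lambda\gamma a\theta^2-me'/e .$$

The last term occurs only in Problem I. Since $N'=-q_0-\gamma a$, we obtain, with the same convention,

$$H'=-\lambda q_0\theta^2-me'/e\le CH.$$

Gronwall's inequality and the bound on $\int_y^{y_1}H$ give $H\le C$ on $(y_1,1)$.

It follows that $\int_0^1m\le C$. Integrating (3.7) gives $\eta_1^+\le C$ and $\eta_2\le C$; here we use that $\int a=1$ when $\eta_1>0$. By (3.8), the quantities $m$, $ha$, $\eta_2e$ and $N\theta^2$ are bounded on $(y_1,1)$.

*Step 4: the rest of the column.* On $(0,y_1)$, compare the minimizer of $F_x$ with $(1,1)$, or with $(1,e(x))$ in Problem I. This gives $m+ha+\eta_2e\le C$. By (3.6), $ha\ge-C$. Thus $m$, $|h|a$, $\eta_2e$ and $N\theta^2$ are bounded on all of $(0,1)$. Since $\eta_1^+\le|h|$, the same holds for $|\eta_1|a$, and hence for $\gamma\Theta a$.

*Step 5: lower bounds.* Fix $t\in(1,1/\sigma)$ and put $d=(1-1/t)/3$. By Markov's inequality, the set of $x<1-d$ at which $a\le t$ and $e\le1/d$ has measure at least $d$. On this set (3.1) gives

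$$h(1-d)\ge h\ge nm/a\ge nM(1-d)^2\,d\,t^{-n-1}.$$

In Problem II, interchange the roles of $a$ and $e$ and use (3.2). This gives $\eta_2\ge M(1-d)^2d^nt^{-2}$, which also bounds $e$. ∎

In particular, every stationary design has finite energy, and its mode has $\lambda=\lambda(a,e)$.

For positive functions with $\int f=1$ and $\int g\le1$, write

$$D(f\|g)=\int_0^1f\log\frac fg\,dx.$$

Pinsker's inequality states that $D(f\|g)\ge\frac12\|f-g\|_{L^1}^2$. The case $\int g<1$ follows from the usual one by placing the missing mass at an extra point.

We call a stationary design *exceptional* if $a_{\max}=\infty$ and $\eta_1=0$. The next theorem shows that stationarity is sufficient.

**Theorem 3.4.** Let $(a_0,e_0)$ be stationary, with load factor $\lambda_0$. There is a constant $\kappa_1\ge0$ such that, with $\kappa_2=\eta_2/\mathcal E$, every design satisfies

$$\lambda(a,e)\le\lambda_0\exp\big[-\kappa_1D(a_0\|a)-\kappa_2D(e_0\|e)\big]. \tag{3.9}$$

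A term with zero coefficient is omitted. If $\eta_1>0$, one may take $\kappa_1=\eta_1/\mathcal E$. Unless the design is exceptional, $\kappa_1>0$ and $\int a_0=1$. An exceptional design can occur only if $\beta\gamma>0$. In all cases, $\lambda(a,e)=\lambda_0$ only for $(a,e)=(a_0,e_0)$.

*Proof.* The symbols $\theta,M,m,h,\mathcal E$ refer to $(a_0,e_0)$, whose compliance and axial force are $c_0$ and $N_0$.

*Step 1: a dividing point.* We choose $\xi\in[0,1)$ such that $h(\xi)\ge0$ and

$$a_0=a_{\max},\qquad nm\ge h(\xi)a_0\qquad\text{a.e. on }(0,\xi). \tag{3.10}$$

If $\eta_1>0$ or $a_{\max}=\infty$, take $\xi=0$.

Otherwise $h(0)\le0<h(1-d)$. By Lemma 3.3 and $a_{\max}<\infty$, the function $nm/a_0=nM^2/(e_0a_0^{n+1})$ has a positive essential infimum on $(0,1-d)$. Choose $\xi\in(0,1-d)$ so that $h(\xi)$ is positive and smaller than this infimum. Then $nm>h(\xi)a_0\ge ha_0$ on $(0,\xi)$, and (3.1) gives (3.10).

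Put $\kappa_1=h(\xi)/\mathcal E$. This is positive unless the design is exceptional. For a non-exceptional design, $\int a_0=1$ by the definitions.

*Step 2: a trial function.* We may assume that $\lambda(a,e)>0$. Put

$$u=\log(a/a_0),\qquad v=\log(e/e_0),\qquad w=nu+v,$$

and give $w$ the value $0$ at the atom $x=0$. Define

$$\psi(x)=\int_{[0,x]}\exp(-w/2)\,d\theta .$$

Then $\psi(0)=\beta$, and $\psi'=M(cc_0)^{1/2}$ is locally integrable by Lemma 3.1. Moreover $U_{a,e}(\psi)=\mathcal E$. By Lemma 3.2, $\rho=\lambda_0N_0\theta^2/\mathcal E$ is a probability density. Equation (2.1) gives

$$\frac{\lambda_0}{\lambda(a,e)}\ge\int_0^1\frac N{N_0}\Big(\frac\psi\theta\Big)^2\rho\,dx. \tag{3.11}$$

*Step 3: Jensen's inequality.* The ratio $\psi/\theta$ is an average of $\exp(-w/2)$. Hence

$$2\log\frac{\psi(x)}{\theta(x)}\ge-\frac1{\theta(x)}\int_{[0,x]}w\,d\theta. \tag{3.12}$$

The ratio $N/N_0$ is an average of $1$ and $\exp u$, with weights $(p+q)/N_0$ and $\gamma a_0\,dt/N_0$. For $x>\xi$ we use the resulting bound

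$$\log\frac{N(x)}{N_0(x)}\ge\frac\gamma{N_0(x)}\int_x^1a_0u\,dt. \tag{3.13}$$

For $x<\xi$ we use a different bound. There $a\le a_{\max}=a_0$, and both shapes have volume exactly one. So at least as much material lies above $x$ in the shape $a$ as in $a_0$, and

$$\log\frac{N(x)}{N_0(x)}\ge0. \tag{3.14}$$

Take logarithms in (3.11), apply Jensen's inequality for $\rho$, and insert (3.12)–(3.14). By (3.5) and Fubini's theorem,

$$\mathcal E\log\frac{\lambda_0}{\lambda(a,e)}\ge-\int_0^1m(nu+v)\,dx+\int_\xi^1\big(h-h(\xi)\big)a_0u\,dx. \tag{3.15}$$

We check that these operations are legitimate. If $\gamma>0$, then $u$ and $v$ are integrable by Lemma 3.1, and $m$ and $(h-h(\xi))a_0$ are bounded by Lemma 3.3. So all the integrals converge absolutely. If $\gamma=0$, then $N=N_0$ and the last integral is absent. In that case (3.1) and (3.2) give $nmu^+\le\eta_1a_0u^+\le\eta_1a$ and $mv^+\le\eta_2e$. Thus $mw^+$ is integrable, and Tonelli's theorem applies separately to $w^+$ and $w^-$.

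*Step 4: use of stationarity.* Where $u>0$ we have $a_0<a_{\max}$, and where $u<0$ we have $a_0>a_{\min}$. Hence $(ha_0-nm)u\ge0$ by (3.1). Similarly $(\eta_2e_0-m)v\ge0$. On $(0,\xi)$ we have $u\le0$, so (3.10) gives $-nmu\ge-h(\xi)a_0u$. The right side of (3.15) is therefore at least

$$-h(\xi)\int_0^1a_0u\,dx-\eta_2\int_0^1e_0v\,dx.$$

This proves (3.9).

*Step 5: equality.* If $\lambda(a,e)=\lambda_0$, then (3.9) gives $e=e_0$. It also gives $a=a_0$, unless the design is exceptional.

Suppose it is exceptional. Then $\gamma>0$, because $h(1-d)>0$. By (3.1),

$$nM\theta'\le\lambda_0\gamma\Theta a_0\le\lambda_0\gamma\theta^2a_0 .$$

So $(1/\theta)'$ is integrable near $0$, and $\beta=\theta(0)>0$.

When $\lambda(a,e)=\lambda_0$, equality must hold in (3.12) for almost every $x$. Thus $w$ is constant $d\theta$-almost everywhere. The atom at $0$ has positive mass and $w(0)=0$, so $w=0$. Since $v=0$, we obtain $u=0$. ∎

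It remains to show that the optimality condition can be met.

**Theorem 3.5.** Each of Problems I and II has a stationary design.

*Proof. Step 1: positive finite bounds.* Suppose first that all the bounds are positive and finite. Take a maximizing sequence such that $a_j$, $e_j$ and $c_j$ converge weakly-$*$ to $a$, $e$ and $\bar c$. The pair $(a,e)$ is a design, and $N_j\to N$ uniformly. Since $1/(\varepsilon\alpha^n)$ is convex, $\bar c\ge c=1/(ea^n)$.

Given a trial function $\psi$ for $(a,e)$, put

$$\psi_j(x)=\psi(0)+\int_0^xc_j\psi'/\bar c\,dt.$$

Then $\psi_j\to\psi$ pointwise and boundedly, and

$$\int\psi_j'^2/c_j\to\int\psi'^2/\bar c\le\int\psi'^2/c.$$

Hence $\lambda(a,e)\ge\limsup\lambda(a_j,e_j)$, and $(a,e)$ is a maximizer.

Its Sturm–Liouville problem is regular. The lowest eigenvalue is simple and has a positive eigenfunction, which provides a mode. A simple isolated eigenvalue is differentiable under smooth perturbations of the coefficients [17]. For bounded variations $\delta a,\delta e$, differentiation of (2.1) gives

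$$\mathcal E\,\frac{\delta\lambda}\lambda=\int_0^1g\,\delta a\,dx+\int_0^1\frac me\,\delta e\,dx,\qquad g=\frac{nm}a-\lambda\gamma\Theta .$$

Moving a small amount of material from $\{a>a_{\min}\}$ to $\{a<a_{\max}\}$ cannot increase $\lambda$. Both sets have positive measure, so

$$\operatorname*{ess\,sup}_{a<a_{\max}}g\le\operatorname*{ess\,inf}_{a>a_{\min}}g .$$

Any $\eta_1$ between these numbers satisfies (3.1). In Problem II the same argument gives (3.2), and $\eta_2>0$ because $m>0$.

*Step 2: general bounds.* For integers $k\ge1/\sigma$, replace each lower bound by its maximum with $1/k$, and each upper bound by its minimum with $k$. Step 1 gives stationary maximizers $(a_k,e_k)$. Their load factors are at least that of the uniform design, so Lemma 3.3 holds uniformly in $k$.

The derivatives $\theta_k'=m_k/M_k$ are bounded on each $[0,x]$ with $x<1$. The functions $N_k\theta_k=(N_k\cdot N_k\theta_k^2)^{1/2}$, and hence $M_k'$, are bounded on $(0,1)$. Along a subsequence, the load factors and multipliers converge, and $\theta_k,M_k,h_k$ converge locally uniformly on $[0,1)$. Denote the limits by $\lambda,\eta_1,\eta_2,\theta,M,h$.

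The functions $\theta$ and $M$ are positive on $(0,1)$, and $\eta_2>0$ in Problem II. If $a_{\max}=\infty$, then $\eta_{1,k}\ge-C/k$, so $\eta_1\ge0$. In that case $h>0$ on $(0,1)$. This is clear if $\gamma>0$, and it follows from Lemma 3.3(c) if $\gamma=0$.

We have $e_k\le C$. On each interval $(x,1)$ with $x>0$, the functions $a_k$ are bounded for large $k$, either by $a_{\max}$ or by $C/h_k(x)$. Also $e_ka_k^n=M_k^2/m_k\ge M_k^2/C$. For almost every $x$, the points $(a_k(x),e_k(x))$ therefore stay in a compact subset of $(0,\infty)^2$.

Every pair $(\alpha,\varepsilon)$ allowed by the original bounds is allowed by the $k$th bounds for large $k$. So every limit point minimizes the limiting $F_x$ under the original bounds. By strict convexity this minimizer is unique. Thus $(a_k,e_k)$ converges almost everywhere to a pair $(a,e)$ with property 1.

Dominated convergence gives $\int e=1$ and $N_k\to N$ on $(0,1)$. It also allows passage to the limit in (2.3). If $a_{\max}<\infty$ or $\eta_1>0$, the $a_k$ are uniformly bounded by Lemma 3.3(b), and $\int a=1$. In the remaining case, Fatou's lemma gives $\int a\le1$. Hence $(a,e)$ is a stationary design. ∎

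We can now state the main result.

**Theorem 3.6.** Assume (H). For each of Problems I and II the following hold.

(i) There is exactly one optimal design $(a_0,e_0)$.

(ii) A design is optimal if and only if it is stationary. The infimum (2.1) for the optimal design is attained by a positive slope whose bending energy density is bounded.

(iii) Unless the optimum is exceptional, $\int a_0=1$ and every design satisfies

$$\log\frac\Lambda{\lambda(a,e)}\ge\kappa_1D(a_0\|a)+\kappa_2D(e_0\|e)\ge\frac{\kappa_1}2\|a-a_0\|_{L^1}^2+\frac{\kappa_2}2\|e-e_0\|_{L^1}^2,$$

where $\kappa_1>0$, and $\kappa_2>0$ in Problem II. The optimum can be exceptional only if $a_{\max}=\infty$, $\beta>0$ and $\gamma>0$. The inequality then holds with the terms in $\kappa_1$ omitted.

*Proof.* Theorem 3.5 supplies a stationary design. By Theorem 3.4, any stationary design is the only maximizer. The remaining assertions follow from Lemmas 3.2 and 3.3, inequality (3.9) and Pinsker's inequality. ∎

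## 4. ISOPERIMETRIC INEQUALITIES AND DISCUSSION

For a rigid support and no bounds, the constants in (3.9) take a simple form. Put

$$\omega=\frac{\gamma\int_0^1W\theta^2dx}{\int_0^1N\theta^2dx}\in[0,1],$$

evaluated at the optimum. This is the fraction of the work in buckling that is done by the weight.

**Theorem 4.1.** Assume (H), $\beta=0$, $a_{\min}=e_{\min}=0$ and $a_{\max}=e_{\max}=\infty$. Then every design satisfies

$$\lambda(a,e)\le\Lambda\exp\big[-(n-\omega)D(a_0\|a)-D(e_0\|e)\big]. \tag{4.1}$$

Suppose further that $\gamma=0$, so that $\omega=0$, or that $p+q\equiv0$, so that $\omega=1$. Then (4.1) is sharp at every distance from the optimum, in the following sense. Given $D_1>0$ and $D_2\ge0$, with $D_2=0$ in Problem I, there are designs of volume one along which the two entropies tend to $D_1$ and $D_2$ and the ratio of the two sides of (4.1) tends to one.

*Proof.* The optimum is not exceptional, and (3.1) reads $nm=ha_0$. Integration gives $n\mathcal E=\eta_1+\omega\mathcal E$. In Problem II, $m=\eta_2e_0$, so $\eta_2=\mathcal E$. Thus (4.1) is (3.9).

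Let $\chi_\delta=\delta^{-1}\mathbf 1_{(0,\delta)}$, $t=\exp(-D_1)$ and $\tau=\exp(-D_2)$. Put

$$a_\delta=ta_0+(1-t)\chi_\delta,\qquad e_\delta=\tau e_0+(1-\tau)\chi_\delta .$$

Since $a_0$ and $e_0$ are bounded, the interval $(0,\delta)$ contributes $O(\delta\log(1/\delta))$ to each entropy. So the entropies tend to $D_1$ and $D_2$ as $\delta\to0$.

In both cases considered,

$$U_{a_\delta,e_\delta}\ge\tau t^nU_{a_0,e_0},\qquad N_\delta\le t^\omega N_0+\gamma\mathbf 1_{(0,\delta)}.$$

By (2.1), (2.2) and Lemma 3.1,

$$\frac1{\lambda(a_\delta,e_\delta)}\le\frac1{\tau t^n}\Big(\frac{t^\omega}\Lambda+\gamma\delta K(\delta)\Big). \tag{4.2}$$

Hence $\liminf\lambda(a_\delta,e_\delta)\ge\Lambda\tau t^{n-\omega}$. Inequality (4.1) gives the matching upper limit. ∎

The classical tallest column has $n=2$, $e\equiv1$, $\gamma=1$ and $p+q\equiv0$. Its numerically computed value is $\Lambda\approx134.19$ [8]. For a given material and volume, the greatest stable height $L(a)$ of a column of shape $a$ is proportional to $\lambda(a)^{1/4}$. Theorem 4.1 therefore gives

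$$\frac{L(a)}{L(a_0)}\le\exp\Big(-\frac14D(a_0\|a)\Big)\le\exp\Big(-\frac18\|a-a_0\|_{L^1}^2\Big).$$

No restriction on the taper of $a$ is needed. Moreover, any admissible shape that satisfies the Keller–Niordson condition $2a\theta'^2=\eta_1+\lambda\Theta$, with a mode and $\int a=1$, is the global optimum. The continuous spectrum found in [6] does not affect this conclusion.

We next show that negative multipliers and exceptional optima both occur.

**Theorem 4.2.** Consider Problem I with $\gamma>0$, and assume (H).

(i) For all sufficiently large $\beta$, we have $\eta_1<0$ if $a_{\max}<\infty$, and $\int a_0<1$ if $a_{\max}=\infty$.

(ii) If $\int a_0<1$, the supremum of $\lambda$ over admissible shapes of volume exactly one equals $\Lambda$ and is not attained.

(iii) If $p+q\equiv0$, $a_{\min}=0$, $a_{\max}=\infty$ and $n>1$, there is $\beta_c\in(0,\infty)$ such that

$$\int_0^1a_0\,dx=\min\{1,(\beta_c/\beta)^{1/n}\}\qquad(\beta>0).$$

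Thus, in this case, an optimal column of volume exactly one exists if and only if $\beta\le\beta_c$.

*Proof.* (i) Suppose that $\eta_1\ge0$. Since $\theta\ge\beta$, we have $h\ge\Lambda\gamma\beta^2x$. By (3.1),

$$a_0(x)\le a_{\min}+\Big(\frac n{\Lambda\gamma\beta^2x\,\inf e}\Big)^{1/(n+1)}.$$

Applying (2.2) to the uniform shape gives $\Lambda\ge\text{const}/(1+\beta)$. Hence $\int a_0<1$ for large $\beta$. If $a_{\max}<\infty$, this is impossible, so $\eta_1<0$.

(ii) Put $a_\delta=a_0+(1-\int a_0)\chi_\delta$. Inequality (4.2) holds with $t=\tau=1$, so $\lambda(a_\delta,e)\to\Lambda$. By uniqueness, no shape of volume one attains $\Lambda$.

(iii) Suppose that $a$ is stationary for the flexibility $\beta$, with $\eta_1=0$. If $t\int a\le1$, then $ta$ is stationary for the flexibility $t^{-n}\beta$. Its mode is $(t^{n-1}\lambda,t^{-n}\theta,M)$, and $h$ is replaced by $t^{-n-1}h$.

By (i), some flexibility $\hat\beta$ has an optimum of volume $\hat V<1$, and hence $\eta_1=0$. Put $\beta_c=\hat\beta\hat V^n$. Scaling and Theorem 3.6 give the formula for $\beta\ge\beta_c$.

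If the optimum for some $\beta<\beta_c$ had volume less than one, scaling by $t=(\beta/\beta_c)^{1/n}$ would give an optimum for $\beta_c$ of volume less than one. This contradicts uniqueness. ∎

On a sufficiently soft support, then, the weight of additional material costs more than its stiffness gains. The surplus is best placed at the foot of the column. This also shows why no $L^1$ estimate for the shape can hold when $\int a_0<1$.

Finally, one may wish to keep gravity fixed and increase only the applied load. Suppose that $p+q\not\equiv0$, and let $\Lambda(s)$ be the optimal value for the data $(sp,sq,\gamma)$, $s>0$. By (2.1), $\Lambda(s)$ is non-increasing and $s\Lambda(s)$ is non-decreasing, so $\Lambda$ is continuous. It tends to zero as $s\to\infty$, by (3.3) and (3.4).

It is also strictly decreasing. If $\Lambda(s)=\Lambda(s')$ with $s<s'$, uniqueness shows that the two optima coincide. The mode for $s$ then has a strictly smaller Rayleigh quotient at $s'$, which is a contradiction.

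Hence, if $\Lambda(s)>1$ for some $s>0$, the equation $\Lambda(s_*)=1$ has exactly one root. This root is the largest multiple of the applied load that any design can carry in addition to its own weight. The design given by Theorem 3.6 for $s_*$ is the only one that carries it.

## REFERENCES

1. S. Adali, Optimal shape and non-homogeneity of a non-uniformly compressed column. *Int. J. Solids Structures* **15**, 935 (1979).
2. E. R. Barnes, The shape of the strongest column and some related extremal eigenvalue problems. *Quart. Appl. Math.* **34**, 393 (1977).
3. S. J. Cox and M. L. Overton, On the optimal design of columns against buckling. *SIAM J. Math. Anal.* **23**, 287 (1992).
4. J. B. Keller and F. I. Niordson, The tallest column. *J. Math. Mech.* **16**, 433 (1966).
5. N. C. Huang and C. Y. Sheu, Optimal design of an elastic column of thin-walled cross section. *J. Appl. Mech.* **35**, 285 (1968).
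6. S. J. Cox and C. M. McCarthy, The shape of the tallest column. *SIAM J. Math. Anal.* **29**, 547 (1998).
7. C. M. McCarthy, The tallest column—optimality revisited. *J. Comput. Appl. Math.* **101**, 27 (1999).
8. Y. Farjoun and J. Neu, The tallest column—a dynamical system approach using a symmetry solution. arXiv:0711.0730.
9. Yu. V. Egorov, On the tallest column. *C. R. Mécanique* **338**, 266 (2010).
10. Yu. V. Egorov, On Euler's problem. *Sb. Math.* **204**, 539 (2013).
11. T. M. Atanackovic, Optimal shape of column with own weight: bi and single modal optimization. *Meccanica* **41**, 173 (2006).
12. E. Kacapor, T. M. Atanackovic and C. Dolicanin, Optimal shape and first integrals for inverted compressed column. *Mathematics* **8** (2020).
13. F. Ferrari, Optimal sizing of 1D vibrating columns accounting for axial compression and self-weight. arXiv:2404.15536.
14. J. F. C. Kingman, A convexity property of positive matrices. *Quart. J. Math.* **12**, 283 (1961).
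15. S. Friedland and S. Karlin, Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Math. J.* **42**, 459 (1975).
16. B. Muckenhoupt, Hardy's inequality with weights. *Studia Math.* **44**, 31 (1972).
17. T. Kato, *Perturbation Theory for Linear Operators*. Springer, Berlin (1966).
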